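# Short Proofs for the Pandora's Box Problem with Sequential Inspections

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Pandora's box problem with sequential inspections, a searcher may open a box fully or first buy a cheaper signal about its prize. Aouad, Ji, and Shaposhnik proved that finding an optimal policy is NP-hard. We give a short, elementary proof of this theorem. The reduction is exact, uses no structural result about optimal policies, and shows that the problem stays hard when all numerators and denominators are written in unary. We also give short, self-contained proofs of their threshold rules and of their $1-1/e$ guarantee. For $N$ boxes, one of $N+1$ explicit policies attains that guarantee.

**Keywords:** Pandora's box problem, NP-hardness, dynamic programming, committing policies

## 1. Introduction

Sequential search models describe an agent who pays for information before choosing among alternatives. In the model of Weitzman (1979), Pandora opens boxes with independent random prizes, pays for each opening, and keeps the best prize she has seen. One threshold per box determines an optimal policy.

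Aouad, Ji, and Shaposhnik (2026), henceforth AJS, add a second way to inspect a box. Pandora may open it *partially* and observe a signal, although she must still open it *fully* to collect the prize. A home buyer, for instance, can order the required survey at once or first pay for a quick viewing. The resulting problem is called PSI.

AJS prove that this one extra choice makes the problem NP-hard. Their proof relies on their characterization of optimal policies and on a formula for the value of a committing policy. Its probabilities are irrational, so it also needs an analysis of rounding errors. We ask whether the hardness can be seen directly, and show that none of these steps is needed.

### 1.1. Results and contributions

*Hardness.* Our main result is a new proof of the hardness theorem (AJS, Theorem 5). One pathwise inequality gives the optimal value of our instances as a maximum over subsets of boxes. The inequality $t+b^2/t\ge 2b$ and unique factorization then finish the reduction. The only outside facts used are the NP-completeness of Exact Cover by 3-Sets and a polynomial bound on the $m$th prime. The conclusion is also stronger than that of AJS, because the numbers in our instances are polynomially bounded.

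*Characterization of optimal policies.* We reprove the stopping rule and the sufficient conditions for full and partial opening (AJS, Theorems 1–3). The last two follow from a single lemma, which replaces their interchange and coupling arguments.

*Simple policies.* We reprove the $1-1/e$ guarantee (AJS, Theorem 6) without submodular optimization. It suffices to sort the boxes once and compare $N+1$ policies.

The hardness proof is independent of the other two parts. We do not revisit the results of AJS on identical boxes or their comparison of relaxations.

### 1.2. Related work

*Hardness of Pandora's box variants.* Fu, Li, and Liu (2023) prove hardness for nonobligatory inspection. For PSI, the proof of AJS is the only earlier one we know of. We keep its central idea: prizes are binary, there are two types, and the failure probability of a full opening is the square of that of a partial opening.

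Encoding exact covers as products of primes is credited to Yao by Garey and Johnson (1979). Dughmi et al. (2026) use boxes with a common prize and failure probabilities $1/a_i$ to encode Subset Product in batched search. Zhang, Liu, and Wang (2026) give a rational product reduction for a pricing problem, and analyze a policy along its path of low outcomes. Charging an inspection cost to favorable outcomes goes back to Weber (1992) and Kleinberg, Waggoner, and Weyl (2016). What we add is an exact rational construction for PSI, a direct bound on all of its adaptive policies, and a telescoping encoding that keeps the numbers small.

*Bandit superprocesses.* The bound behind Lemma 2 is due to Whittle (1980); see also Brown and Smith (2013). Scully and Doval (2024) and Chawla et al. (2026) express it through surrogate random variables. We prove the case we need. Lemma 2 is a version of Whittle's optimality condition for one box and a restricted range of outside options.

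*Committing policies.* Following Beyhaghi and Kleinberg (2019), AJS obtain $1-1/e$ from a theorem of Asadpour and Nazerzadeh (2016). Chawla, Christou, and Dang (2025) obtain the same ratio efficiently in a much more general model. They combine the ex ante relaxation of Bowers, Lindgren, and Waggoner (2025) with the correlation gap (Yan 2011). Section 5 follows that route in dual form. Its new step replaces solving the relaxation by sorting.

## 2. Problem Formulation

There are $N$ boxes. Box $i$ has a prize $V_i\ge0$ of finite mean and a discrete type $T_i$. The pairs $(V_i,T_i)$ are independent and have known distributions. Pandora has two kinds of openings:

- *P-opening* a closed box costs $c_i^P>0$ and reveals $T_i$.
- *F-opening* a closed or partially open box costs $c_i^F>0$ and reveals $(V_i,T_i)$. We call it *direct* if the box was closed.

She may stop at any time and collect the largest prize in an F-opened box, or $0$ if there is none. She maximizes her expected profit, which is the prize less all costs.

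*States and Bellman's equation.* A state is a pair $(s,y)$. The *configuration* $s$ lists the closed boxes and the partially open boxes with their types, and $y\ge0$ is the best prize in hand. An opening $\alpha$ has cost $c_\alpha$, leads to a random configuration $s'$, and makes a prize $v$ available, where $v=0$ for a P-opening. The value function satisfies

$$
J(s,y)=\max\Big\{y,\ \max_\alpha\big(-c_\alpha+\mathbb E\,J(s',\max\{y,v\})\big)\Big\}. \tag{1}
$$

We write $\mathrm{OPT}$ for the value when all boxes are closed and $y=0$.

*Policies.* A policy maps states to actions. It makes at most $2N$ openings, and dependence on the history would not increase $J$. An algorithm *computes an optimal policy* if, given an instance and a state, it returns an action attaining the maximum in (1).

## 3. Hardness of the Problem

**Theorem 1.** *It is NP-hard to compute an optimal policy for PSI, or to compute $\mathrm{OPT}$. This holds even when all prizes lie in $\{0,1\}$, each box has two types, $c_i^P<c_i^F$ for all $i$, and all probabilities and costs are fractions written in unary.*

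To see the idea, think of box $i$ as holding two independent coins, each of which fails with probability $1/a_i$. The box contains a prize if either coin succeeds, and P-opening shows the first coin. Suppose Pandora plans to F-open a set $F$ of boxes directly and to P-open the others. Let $t=\prod_{i\in F}a_i$ and $A=\prod_i a_i$. Then all her P-openings fail with probability $t/A$, and all her planned openings fail with probability $1/(At)$.

We choose the costs so that these two events cause losses of $1$ and $b^2$, respectively. Her expected loss is then $(t+b^2/t)/A$, which is at least $2b/A$, with equality exactly when $t=b$. An optimal policy must therefore find a subset with product $b$ whenever one exists. Appendix A gives the full proof, including the fact that no adaptive policy does better.

## 4. Characterizations of Optimal Policies

### 4.1. Opening thresholds and the stopping rule

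Write $x^+=\max\{x,0\}$. Against an outside option $z$, the gains from opening box $i$ alone are

$$
f_i(z)=\mathbb E(V_i-z)^+-c_i^F,\qquad
f_i^t(z)=\mathbb E[(V_i-z)^+\mid T_i=t]-c_i^F,\qquad
p_i(z)=\mathbb E\big[f_i^{T_i}(z)^+\big]-c_i^P .
$$

Each function is convex and nonincreasing, tends to $+\infty$ at $-\infty$, and has a negative limit at $+\infty$. Their unique zeros are the *opening thresholds* of AJS: the F-thresholds $\sigma_i^F$ and $\sigma_i^{F|t}$, and the P-threshold $\sigma_i^P$.

Let $g_i=\max\{0,f_i,p_i\}$ if box $i$ is closed, and $g_i=(f_i^t)^+$ if it is partially open with type $t$. The difference

$$
p_i(z)-f_i(z)=\mathbb E\big[(-f_i^{T_i}(z))^+\big]-c_i^P \tag{2}
$$

is continuous, nondecreasing, and negative near $-\infty$. The *FP-threshold* $\sigma_i^{F/P}$ is any zero of (2), or $+\infty$ if there is none. For a closed box, therefore,

$$
g_i(z)=f_i(z)^+\ \text{ if } z\le\sigma_i^{F/P},\qquad
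g_i(z)=p_i(z)^+\ \text{ if } z\ge\sigma_i^{F/P}. \tag{3}
$$

The *capped values* of box $i$ are $K_i=\min\{V_i,\sigma_i^F\}$ and $\widetilde K_i=\min\{V_i,\sigma_i^{F|T_i},\sigma_i^P\}$. Note that $(\min\{x,\sigma\}-z)^+$ equals $(x-z)^+-(x-\sigma)^+$ for $z\le\sigma$, and is $0$ otherwise. Applying this to each cap in turn gives

$$
\mathbb E(K_i-z)^+=f_i(z)^+,\quad
\mathbb E\big(\min\{V_i,\sigma_i^{F|T_i}\}-z\big)^+=p_i(z)+c_i^P,\quad
\mathbb E(\widetilde K_i-z)^+=p_i(z)^+. \tag{4}
$$

**Lemma 1.** *For every state with $s$ nonempty,*

$$
y+\max_{i\in s}g_i(y)\ \le\ J(s,y)\ \le\ y+\sum_{i\in s}g_i(y).
$$

For a single closed box the bounds coincide, so the best action is the one attaining $\max\{0,f_i(y),p_i(y)\}$. By (3) and (4), the value is $\mathbb E\max\{y,K_i\}$ if $y\le\sigma_i^{F/P}$, and $\mathbb E\max\{y,\widetilde K_i\}$ otherwise.

Let $\sigma_M(s)$ be the largest threshold of an opening available in $s$, with $\sigma_M(\emptyset)=-\infty$. All the $g_i(y)$ vanish exactly when $y\ge\sigma_M(s)$, so Lemma 1 gives the stopping rule.

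**Theorem 2.** *Stopping is optimal in state $(s,y)$ if and only if $y\ge\sigma_M(s)$.*

### 4.2. Sufficient conditions for F-opening and P-opening

Let $\sigma_{-i}=\sigma_M(s\setminus i)$. A *plan* for box $i$ is a policy that inspects no other box and whose choices do not depend on the outside option.

**Lemma 2.** *Suppose that one plan for box $i$ is optimal, in the problem with box $i$ alone, for every outside option $u\in[y,\max\{y,\sigma_{-i}\}]$. Then it is optimal to begin with that plan in state $(s,y)$.*

The reason is that the other boxes together act like a random outside option in this interval. Both opening rules follow by checking signs.

**Theorem 3.** *Suppose that $y<\sigma_M(s)$.*

1. *If $\sigma_M(s)$ is the current F-threshold of box $i$, then F-opening box $i$ is optimal.*
2. *Suppose that $\sigma_M(s)=\sigma_i^P$ for a closed box $i$, that $y>\sigma_i^{F/P}$, and that every type $t$ has $\sigma_i^{F|t}\ge\sigma_{-i}$ or $\sigma_i^{F|t}<y$. Then P-opening box $i$ is optimal.*

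Part 2 covers the *well-classified* leading boxes of AJS. The proofs for this section are in Appendix B.

## 5. Simple Approximately Optimal Policies

A partition $(F,P)$ of the boxes defines a *committing policy* $\pi^{F,P}$. A closed box may only be F-opened if it is in $F$, and may only be P-opened if it is in $P$. A partially open box may be F-opened. The policy makes the permitted opening of largest threshold as long as that threshold exceeds $y$, and then stops.

The following formula is known (AJS, Lemma 2). We give a short inductive proof.

**Lemma 3.** *Let $X_i=K_i$ for $i\in F$ and $X_i=\widetilde K_i$ for $i\in P$. The expected profit of $\pi^{F,P}$ is $\mathbb E\max\{0,X_1,\dots,X_N\}$.*

By (3), P-opening is favored for boxes with low FP-thresholds. This suggests ordering the boxes so that $\sigma_1^{F/P}\le\dots\le\sigma_N^{F/P}$. For $0\le k\le N$, let $\pi_k$ be the committing policy with $P=\{1,\dots,k\}$.

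**Theorem 4.** *The best of $\pi_0,\dots,\pi_N$ has expected profit at least*

$$
\big(1-(1-1/N)^N\big)\,\mathrm{OPT}\ \ge\ (1-1/e)\,\mathrm{OPT}.
$$

*For explicitly given finite distributions with rational data, it can be found in polynomial time.*

If the $N+1$ values are known only up to relative error $\varepsilon$, choosing the best estimate loses a factor of at most $(1-\varepsilon)/(1+\varepsilon)$. The proofs for this section are in Appendix C.

## 6. Conclusions and Future Directions

PSI is hard because the choice of inspection modes must balance two failure probabilities whose product is fixed. This can be shown without any theory of optimal policies. The threshold rules and the approximation guarantee follow from convexity in the outside option.

Our reduction gives no inverse-polynomial gap between yes- and no-instances. It therefore does not decide whether PSI has a fully polynomial-time approximation scheme. We also do not know the exact worst-case ratio of the policies in Theorem 4.

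## Appendix A. Proof of Theorem 1

**The hard instances.** Let $b\ge2$ and $a_1,\dots,a_N\in(1,b]$ be rational. Put $x_i=1/a_i$ and $M=b^3+b^2$. Box $i$ is good ($G$) or bad ($B$), with

$$
(V_i,T_i)=\begin{cases}(M,G)&\text{with probability }1-x_i,\\ (M,B)&\text{with probability }x_i(1-x_i),\\ (0,B)&\text{with probability }x_i^2.\end{cases}
$$

Its costs are

$$
c_i^F=(1-x_i^2)\,b^3,\qquad c_i^P=(1-x_i)(x_i^2b^3-1).
$$

Since $1/b\le x_i<1$, we have $0<c_i^P<c_i^F$. For $F\subseteq[N]$, write $a(F)=\prod_{i\in F}a_i$. Let $A=a([N])$ and

$$
\Psi(F)=b^2+1-\frac1A\Big(a(F)+\frac{b^2}{a(F)}\Big).
$$

The *empty run* of a policy $\pi$ is its run when every box is $(0,B)$. Let $F_\pi$ be the set of boxes that it F-opens directly in this run.

**Lemma 4.** *Every policy $\pi$ has expected profit at most $\Psi(F_\pi)$. For every $F\subseteq[N]$, some policy has expected profit $\Psi(F)$.*

*Proof.* Say that a P-opening *succeeds* if it reveals $G$, and that an F-opening *succeeds* if it reveals $M$. Replace each cost by a fee that is paid only on success:

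| Opening of box $i$ | Success probability | Fee |
|---|---|---|
| direct F-opening | $1-x_i^2$ | $b^3$ |
| P-opening | $1-x_i$ | $x_i^2b^3-1$ |
| F-opening after type $G$ | $1$ | $(1-x_i^2)\,b^3$ |
| F-opening after type $B$ | $1-x_i$ | $(1+x_i)\,b^3\ \ge M$ |

The boxes are independent, so these are the success probabilities given any history. In each row, probability times fee equals the original cost. The expected profit of a policy is therefore $\mathbb E\,\Pi$, where $\Pi$ is the collected prize less the fees. All fees are positive.

For $F\subseteq[N]$, let $H$ be the event that some box outside $F$ is good. Let $H'$ be the event that some box in $F$ contains $M$. These events are independent, and their complements have probabilities $a(F)/A$ and $a(F)^{-2}$. Hence the random variable

$$
R_F=\mathbf 1_{H}+b^2\,\mathbf 1_{H\cup H'}
$$

has mean $\Psi(F)$.

*Upper bound.* Take $F=F_\pi$. We show that $\Pi\le R_F$ in every realization.

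To collect $M$ from a box, Pandora must pay fees on that box of $b^3$ if she opens it directly, $b^3-1$ if she first sees $G$, and at least $M$ if she first sees $B$. So $\Pi\le b^2+1$ always, which proves the claim on $H$.

Now suppose that $H$ does not occur. If no opening succeeds, then $\Pi=0\le R_F$. Otherwise, consider the first successful opening. Every earlier opening showed what it shows in the empty run, so this opening is also made in the empty run. It is not a P-opening, because the boxes P-opened in that run lie outside $F$ and hence are bad. The empty run never sees type $G$, so two cases remain.

- It is an F-opening after type $B$. Then $\Pi\le M-M=0\le R_F$.
- It is a direct F-opening of a box in $F$. Then $H'$ occurs, and $\Pi\le M-b^3=b^2=R_F$.

*Attainment.* Given $F$, P-open the boxes outside $F$ one at a time. If one is good, F-open it and stop. If none is good, F-open the boxes of $F$ until a prize is found or $F$ is exhausted, and then stop. This policy has $\Pi=R_F$ in every realization. ∎

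**The reduction.** An instance of Exact Cover by 3-Sets consists of three-element sets $S_1,\dots,S_N\subseteq[m]$. It asks whether some subfamily contains each element exactly once. This problem is NP-complete (Garey and Johnson 1979, problem SP2), and we may assume $3\le m\le 3N$.

Let $q_0=1$ and let $q_1<\dots<q_m$ be the first $m$ primes. Set

$$
a_i=\prod_{j\in S_i}\frac{q_j}{q_{j-1}},\qquad b=q_m=\prod_{j=1}^m\frac{q_j}{q_{j-1}}.
$$

Every factor exceeds $1$, so $1<a_i\le b$. If the sets indexed by $F$ cover element $j$ exactly $d_j$ times, then

$$
a(F)=q_m^{\,d_m}\prod_{j=1}^{m-1}q_j^{\,d_j-d_{j+1}}.
$$

By unique factorization, $a(F)=b$ if and only if every $d_j$ equals $1$, that is, if and only if $F$ is an exact cover. By Lemma 4,

$$
\mathrm{OPT}=\max_F\Psi(F)=b^2+1-\frac{2b}{A}-\min_F\frac{(a(F)-b)^2}{A\,a(F)}.
$$

So an exact cover exists if and only if $\mathrm{OPT}=b^2+1-2b/A$.

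If $\pi$ is optimal, Lemma 4 also shows that $F_\pi$ maximizes $\Psi$. Thus $F_\pi$ is an exact cover whenever one exists. We find $F_\pi$ by following the empty run, which takes at most $2N+1$ evaluations of $\pi$.

Finally, divide all prizes and costs by $M$. This puts the prizes in $\{0,1\}$, divides $\mathrm{OPT}$ by $M$, and preserves optimal policies. Each $a_i$ is a ratio of integers of size at most $q_m^3$, and $q_m=O(m\log m)$ by Chebyshev's bound. Every probability and cost is therefore a ratio of integers bounded by a polynomial in $m$, and the instance can be written in unary in polynomial time. ∎

## Appendix B. Proofs for Section 4

### B.1. Proof of Lemma 1

Inspecting box $i$ alone earns $y+g_i(y)$, which gives the lower bound.

For the upper bound, the collected prize is at most $y+\sum(V_i-y)^+$, where the sum runs over the boxes of $s$ that get F-opened. Credit each box with its term in this sum, less the costs paid on it. Given the preceding history, an F-opening of box $i$ has expected credit $f_i(y)$ if it is direct, and $f_i^t(y)$ if it follows type $t$. A P-opening, together with any later F-opening of the same box, thus has expected credit at most $p_i(y)$. So the expected credit of box $i$ is at most $g_i(y)$. ∎

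### B.2. Proof of Lemma 2

Fix any configuration $r$. By induction in (1), $J(r,\cdot)$ is convex and nondecreasing on $[0,\infty)$. By Theorem 2, $J(r,u)=u$ for $u\ge\sigma_M(r)^+$. Its right derivative is therefore the distribution function of a random variable $Z_r\in[0,\sigma_M(r)^+]$, and

$$
J(r,u)=\mathbb E\max\{u,Z_r\}\qquad(u\ge0).
$$

Indeed, both sides are continuous and convex, have the same right derivative, and agree for large $u$. We take the variables $Z_r$ independent of each other and of the boxes.

For configurations $r$ and $w$ on disjoint sets of boxes, define

$$
U(r,w,y)=\mathbb E\max\{y,Z_r,Z_w\}=\mathbb E\,J(r,\max\{y,Z_w\})=\mathbb E\,J(w,\max\{y,Z_r\}).
$$

Let $\alpha$ be an opening in $r$. Applying (1) at the outside option $\max\{y,Z_w\}$ and averaging gives

$$
U(r,w,y)\ge-c_\alpha+\mathbb E\,U(r',w,\max\{y,v\}).
$$

The symmetric inequality holds for openings in $w$, and $U\ge y$. Induction on the number of remaining openings now gives Whittle's bound $J(r\cup w,y)\le U(r,w,y)$.

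Take $w$ to be box $i$ in its current state and $r=s\setminus i$. Let $C$ be the cost of the plan and $Y$ the prize it makes available, with $Y=0$ if it does not F-open the box. Following the plan and then acting optimally on $r$ earns

$$
\mathbb E\big[J(r,\max\{y,Y\})-C\big]
=\mathbb E\big[\max\{y,Z_r,Y\}-C\big]
=\mathbb E\,J(w,\max\{y,Z_r\}).
$$

The last equality uses the hypothesis at $u=\max\{y,Z_r\}\in[y,\max\{y,\sigma_{-i}\}]$. The right side is $U(r,w,y)\ge J(s,y)$, so this policy is optimal. ∎

### B.3. Proof of Theorem 3

Let $u\in[y,\max\{y,\sigma_{-i}\}]$, so that $u\le\sigma_M(s)$. By Lemmas 1 and 2, it suffices to give one plan, starting with the stated opening, that gains $g_i(u)$ for every such $u$.

*Part 1.* The plan is to F-open box $i$. If the box has known type $t$, then $f_i^t(u)\ge0$, so the gain is $g_i(u)$. If the box is closed, then $f_i(u)\ge0$. Moreover $\sigma_i^P\le\sigma_i^F$, so $p_i-f_i\le0$ at $\sigma_i^F$, and hence also at $u$ by (2). Thus $f_i(u)=g_i(u)$.

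*Part 2.* The plan is to P-open box $i$ and then F-open it exactly when $\sigma_i^{F|t}\ge y$. These types have $\sigma_i^{F|t}\ge\max\{y,\sigma_{-i}\}\ge u$, and all others have $\sigma_i^{F|t}<u$. The plan therefore gains $p_i(u)$. Since $\sigma_i^{F/P}<u\le\sigma_i^P$, this equals $g_i(u)$ by (3). ∎

## Appendix C. Proofs for Section 5

### C.1. Proof of Lemma 3

For a partially open box of type $t$, let $X_i=\min\{V_i,\sigma_i^{F|t}\}$, conditioned on $T_i=t$. For a closed box, let $X_i$ be as in the statement. We show by induction on the number of remaining openings that the policy earns $\mathbb E\max\{y,\max_{i\in s}X_i\}$ from state $(s,y)$.

Each $X_i$ is at most the threshold of the permitted opening of box $i$. So the claim holds if the policy stops.

Otherwise, the policy opens some box $i$ with threshold $\sigma$ at cost $c$, and $W=\max\{y,\max_{j\in s\setminus i}X_j\}\le\sigma$. Let $X'=V_i$ for an F-opening and $X'=\min\{V_i,\sigma_i^{F|T_i}\}$ for a P-opening. Then $X_i=\min\{X',\sigma\}$. Also $c=\mathbb E(X'-\sigma)^+$, by the definition of the thresholds and (4). By induction, the policy earns

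$$
\mathbb E\big[\max\{W,X'\}-(X'-\sigma)^+\big]=\mathbb E\max\{W,X_i\},
$$

where the equality holds pointwise because $W\le\sigma$. ∎

### C.2. Proof of Theorem 4

Put $\tau_i=\sigma_i^{F/P}$, $\tau_0=-\infty$, and $\tau_{N+1}=+\infty$. On $[0,\infty)$ define the convex functions

$$
\Phi_k(z)=z+\sum_{i\le k}\mathbb E(\widetilde K_i-z)^++\sum_{i>k}\mathbb E(K_i-z)^+ .
$$

By (3), (4), Lemma 1, and the monotonicity of $J$ in $y$,

$$
\Phi_k(z)=z+\sum_i g_i(z)\ge\mathrm{OPT}\qquad\text{whenever } z\ge0 \text{ and } \tau_k\le z\le\tau_{k+1}. \tag{5}
$$

**Choosing the commitment.** Let $z_k$ minimize $\Phi_k$. A minimizer exists because $\Phi_k$ is continuous and $\Phi_k(z)\ge z$. Take the least $k$ with $z_k\le\tau_{k+1}$. If $z_k\ge\tau_k$, then $\Phi_k\ge\mathrm{OPT}$ everywhere, by (5).

Otherwise $k\ge1$ and $0\le z_k<\tau_k<z_{k-1}$. At $\tau_k$, the right derivative of $\Phi_k$ is then nonnegative and that of $\Phi_{k-1}$ is nonpositive. So some mixture $\lambda\Phi_k+(1-\lambda)\Phi_{k-1}$ has right derivative zero at $\tau_k$ and is minimized there. Its minimum is at least $\mathrm{OPT}$, since (5) applies to both functions at $\tau_k$.

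In the first case use $\pi_k$. In the second, use $\pi_k$ with probability $\lambda$ and $\pi_{k-1}$ otherwise. This randomizes the mode of box $k$ only. In both cases the resulting capped values $X_i$ are independent and satisfy

$$
z+\sum_i\mathbb E(X_i-z)^+\ge\mathrm{OPT}\qquad\text{for all } z\ge0. \tag{6}
$$

**Bounding its value.** Let $h(u)=\sum_i\Pr[X_i>u]$ and $\gamma=1-(1-1/N)^N$. The AM–GM inequality and the concavity of $h\mapsto1-(1-h/N)^N$ on $[0,N]$ give

$$
\Pr[\max_iX_i>u]\ \ge\ 1-(1-h(u)/N)^N\ \ge\ \gamma\min\{1,h(u)\}.
$$

Let $z=\inf\{u\ge0:h(u)\le1\}$. Since $h$ is nonincreasing, integrating over $u\ge0$ and using (6) yields

$$
\mathbb E\max\{0,X_1,\dots,X_N\}\ \ge\ \gamma\Big(z+\int_z^\infty h(u)\,du\Big)
=\gamma\Big(z+\sum_i\mathbb E(X_i-z)^+\Big)\ \ge\ \gamma\,\mathrm{OPT}.
$$

By Lemma 3, the left side is a weighted average of the values of at most two of $\pi_0,\dots,\pi_N$. One of them therefore earns at least $\gamma\,\mathrm{OPT}$.

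**Running time.** For finite distributions, each finite threshold is a zero of a piecewise linear function with polynomially many rational breakpoints. The value of each $\pi_k$ is obtained from Lemma 3 by multiplying the distribution functions of the $X_i$. All $N+1$ values can thus be computed exactly in polynomial time. ∎
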